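# Quantifying the instability that mean subtraction induces in Companion Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting the temporal mean can reduce the Companion form of Dynamic Mode Decomposition (DMD) to a Discrete Fourier Transform (DFT). For noise-free data from a Koopman invariant dictionary with $r$ modes, Seenivasaharagavan, Korda, Arbabi and Mezić proved that this cannot happen once the model order $n$ exceeds $r$. We show that, in the same setting, their guarantee cannot be strengthened to stability, and we measure the failure.

For real, purely oscillatory data with no frequency at a DFT node, the first model that differs from the DFT is stable exactly when the Koopman eigenvalues interlace the DFT nodes. For Haar-random unitary dynamics with $n=r+1\to\infty$, half of the computed eigenvalues are unstable and the spectral radius is $1+(\log r)^{-1/4+o(1)}$, in probability. Over all Koopman spectra in the closed unit disc, the supremum of the spectral radius is $\pi^{-1}\log(e^2n/2)+o(1)$. Without mean subtraction, DMD forecasts all of these data exactly.

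## 1. Introduction

The Koopman operator represents nonlinear dynamics by a linear action on observables, and DMD estimates its eigenvalues from a time series [15]. The temporal mean is often removed from the series first. This work studies what that step does to the stability of the fitted model.

Chen, Tu and Rowley [2] found that mean subtraction can turn Companion DMD into a temporal DFT, whose eigenvalues ignore the data. Hirsh and co-workers [6] showed that the sufficient condition in [2] can fail for data with finitely many modes. They also proposed a different centering scheme, which is not studied here. Seenivasaharagavan, Korda, Arbabi and Mezić [16] then determined exactly when the equivalence holds for Koopman invariant dictionaries. They concluded that it signals too little data, and introduced a "relative distance to DFT" to detect it.

This leaves open whether the model that replaces the DFT is any better. Stability is a natural first requirement. If the Koopman eigenvalues lie in the closed unit disc, neither the DFT nor well-sampled DMD of the raw data has an eigenvalue outside that disc. We show that mean-subtracted DMD does not share this property. The main results can be summarized as follows.

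**Theorem 1.1.** *Suppose $n+1$ noise-free snapshots are generated by $r$ linearly independent Koopman modes with distinct eigenvalues. Let $R$ be the spectral radius of mean-subtracted Companion DMD.*

1. *Let $n=r+1$. Suppose the Koopman eigenvalues lie on the unit circle, are closed under conjugation, and avoid the $(n+1)$-th roots of unity. Then $R\le1$ if and only if each of the $r$ arcs between consecutive such roots that does not end at $1$ contains exactly one of them.*
2. *If $n=r+1$ and the Koopman eigenvalues are those of a Haar-random unitary matrix, then $\log(R-1)/\log\log r\to-1/4$ in probability.*
3. *The supremum of $R$ over all $r$ and all spectra in the closed unit disc is $\pi^{-1}\log(e^2n/2)+o(1)$ as $n\to\infty$.*

In case 2 the indicator of [16] tends to its largest possible value, so it gives no warning. The unstable eigenvalues also carry non-zero modes, so discarding zero modes does not remove them. We are not aware of earlier results on the stability of this algorithm in the over-sampled regime.

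Section 2 fixes notation and Section 3 reviews the algorithm. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Notation

Vectors and matrices are in bold. A polynomial of degree at most $n$ is identified with its coefficient vector in $\mathbb C^{n+1}$, constant term first, and carries the Euclidean inner product. We write $\oint$ for the average over a circle centered at $0$, by default the unit circle. Thus $\|g\|^2=\oint|g|^2$. Throughout,

$$N:=n+1,\qquad D(z):=1+z+\dots+z^n,\qquad \phi_j:=2\pi j/N .$$

The zeros $e^{i\phi_1},\dots,e^{i\phi_n}$ of $D$ are the *DFT nodes*.

We write $O_P(1)$ for a tight sequence of random variables and $o_P(1)$ for one that tends to zero in probability. "With high probability" means with probability tending to one.

## 3. Preliminaries

### 3.1. The Koopman operator

The Koopman operator of a map $\Gamma$ sends an observable $\psi$ to $\psi\circ\Gamma$. Evaluating a dictionary of observables along an orbit gives snapshots $\mathbf z_1,\mathbf z_2,\dots$ We always assume

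$$\mathbf z_j=\sum_{i=1}^r\lambda_i^{\,j-1}\mathbf d_i,\quad\text{with distinct }\lambda_i\text{ and linearly independent }\mathbf d_i. \tag{K}$$

This is the setting of [16]. There, the dictionary is non-redundantly spanned by $r$ eigenfunctions with distinct eigenvalues, none vanishing at the initial state. Condition (K) is then equivalent to Koopman invariance. It follows from linear consistency when $n\ge r$, and it can always be arranged by taking at least $r-1$ time delays [16]. With delays, $n$ denotes the order of the delayed model.

We set

$$\Sigma:=\{\lambda_1,\dots,\lambda_r\}\cup\{1\},\qquad s:=\#\Sigma,\qquad a(z):=\prod_{\sigma\in\Sigma}(z-\sigma).$$

### 3.2. Dynamic Mode Decomposition

Write $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_N]=[\mathbf X\,|\,\mathbf z_N]$. Companion DMD computes $\mathbf c=\mathbf X^\dagger\mathbf z_N$ and forms the companion matrix $\mathbf T$ with last column $\mathbf c$. Its characteristic polynomial is $z^n-\sum_{j=1}^nc_jz^{j-1}$. An eigenvector $\mathbf v$ of $\mathbf T$ gives the mode $\mathbf X\mathbf v$.

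For $n\ge r$, this polynomial is the least-norm monic multiple of $\prod_i(z-\lambda_i)$ of degree $n$. Its recurrence therefore continues the data exactly. Its other zeros lie in the open unit disc, as shown by Kumaresan [12].

### 3.3. Mean-subtracted Dynamic Mode Decomposition (μDMD)

Let $\boldsymbol\mu$ be the mean of the $N$ snapshots. μDMD applies the same procedure to $\mathbf Z_{\rm ms}=[\mathbf z_j-\boldsymbol\mu]_{j=1}^N$, whose first $n$ columns form $\mathbf X_{\rm ms}$. From now on, $\mathbf c$ and $\mathbf T$ refer to μDMD, and $p$ is the characteristic polynomial of $\mathbf T$. The forecast $\tilde{\mathbf z}_j$ runs the recurrence from the columns of $\mathbf X_{\rm ms}$ and adds back $\boldsymbol\mu$.

Let $R$ be the spectral radius of $\mathbf T$. Let $u$ be the number of zeros of $p$ with modulus greater than $1$, counted with multiplicity. We call the model *stable* if $u=0$.

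The *relative distance to DFT* of [16] is $\delta=\|p-D\|/\sqrt n\in[0,1]$. Our starting point is the following result.

**Theorem 3.1 ([16]).** *Under (K), $p=D$ if and only if $n<s$.*

## 4. Locating and measuring the instability of μDMD

We first describe the model for $n\ge s$. We then count its unstable eigenvalues, and finally determine their typical and their largest size.

### 4.1. A formula for the model

For $n\ge s$, let $q$ be the least-norm monic multiple of $a$ of degree $n$, and let $Q:=\|q\|^2$. If $n=s$, then $q=a$.

**Lemma 4.1.** *If $n\ge s$, then*

$$p=\frac{QD+Nq}{Q+N},\qquad \delta^2=\frac{N^2}{n(N+Q)},$$

*and all zeros of $q/a$ lie in the open unit disc.*

**Lemma 4.2.** *Every μDMD eigenvalue of modulus at least $1$ has a non-zero mode. If $R>1$, then $\limsup_{j}\|\tilde{\mathbf z}_j\|^{1/j}=R$.*

*Proofs.* See Appendix A.

The model thus depends only on $n$ and $\Sigma$. Once (K) holds, neither further delays nor a change of basis in the dictionary can affect its stability at a given order.

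### 4.2. Counting the unstable eigenvalues

At the first order where equivalence fails, there is an exact count.

**Theorem 4.3.** *Let $n=s$ and $\Sigma=\{e^{i\theta_1},\dots,e^{i\theta_n}\}$, with $0=\theta_1<\dots<\theta_n<2\pi$. Suppose $\Sigma$ contains no DFT node and $a(0)\ne1$. Put*

$$k_j:=\#\{l:\theta_l<\phi_j\},\qquad \gamma:=\tfrac12\Big(\sum_l\theta_l-n\pi\Big).$$

*Then $p$ has no zero on the unit circle, and*

$$u=\#\{1\le j\le n:\ (-1)^{j+k_j}\sin\gamma>0\}.$$

*In particular, μDMD is stable if and only if $\phi_{j-1}<\theta_j<\phi_j$ for $j=2,\dots,n$.*

*Proof.* See Appendix B.1.

For real data, $\Sigma$ is closed under conjugation, so $a(0)=-1$ and $\gamma=-\pi/2$. Then $u$ is the number of $j$ for which $j+k_j$ is odd.

The instability is not confined to $n=s$.

**Theorem 4.4.** *Suppose $\Sigma$ lies on the unit circle.*

1. *Let $n>s$. Suppose that $b$ of the $s$ closed arcs between cyclically consecutive points of $\Sigma$ contain no DFT node. Then $u\ge b/2-(n-s)$.*
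2. *Fix $\Sigma$ and let $n\to\infty$. Near each $\lambda\in\Sigma\setminus\{1\}$ there is a μDMD eigenvalue of modulus*
$$1-2n^{-2}\operatorname{Re}D(\lambda)+O(n^{-3}).$$
*Suppose also that $\Sigma$ contains $e^{i\vartheta_1},\dots,e^{i\vartheta_k}$, where $\vartheta_l\in(0,\pi)$ and $\vartheta_1,\dots,\vartheta_k,\pi$ are rationally independent. Then the stable orders $n$ have upper density at most $\prod_l\big(\tfrac12+\tfrac{\vartheta_l}{2\pi}\big)$.*

*Proof.* See Appendices B.2 and B.3.

### 4.3. The growth rate for a random unitary system

**Theorem 4.5.** *Let $\mathbf V$ be a Haar-random $r\times r$ unitary matrix, let $\mathbf z_1\neq\mathbf 0$ be deterministic, and let $\mathbf z_{j+1}=\mathbf V\mathbf z_j$. Take $n=r+1$. As $r\to\infty$, in probability,*

$$\delta\to1,\qquad \frac un\to\frac12,\qquad \frac{\log(R-1)}{\log\log r}\to-\frac14 .$$

*Proof.* See Appendix C.

The true trajectory has constant norm. The dominant mode of its forecast doubles every $(\log r)^{1/4+o(1)}$ steps, although the training record has $r+2$ snapshots. With one snapshot fewer, the model is the DFT and its forecast is bounded.

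The logarithm comes from a near-tie in Lemma 4.1, whose two terms have weights $Q$ and $N$. For a Haar matrix, $Q$ is governed by critical Gaussian multiplicative chaos and has size $N/\sqrt{\log N}$.

### 4.4. The largest possible growth rate

**Theorem 4.6.** *Let $R_n$ be the supremum of $R$ at order $n$, over all $r$ and all data satisfying (K) with $|\lambda_i|\le1$. Then, as $n\to\infty$,*

$$R_n=\frac1\pi\log\frac{e^2n}{2}+o(1).$$

*Moreover, there are real data with $r=n-1$, with all Koopman eigenvalues on the unit circle and all gaps between them equal to $(1+o(1))2\pi/n$, for which*

$$R\ge\frac1\pi\log\frac{e^2n}{4}-o(1).$$

*Proof.* See Appendix D.

Hence no bound on $R$ independent of $n$ follows from the hypotheses of [16], even for undamped and almost equally spaced frequencies.

## 5. Worked examples

**One sinusoid.** For the spectrum $\{e^{\pm i\theta}\}$, equivalence ends at $n=3$. By Theorem 4.3, this model is stable for $\pi/2<\theta<\pi$ and has two unstable eigenvalues for $0<\theta<\pi/2$. Taking more than four samples per period is enough to cause instability.

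For example, the period-six sequence $0,1,1,0,-1,-1,\dots$ with one delay gives

$$\mathbf Z=\begin{bmatrix}0&1&1&0\\1&1&0&-1\end{bmatrix},\qquad a=z^3-2z^2+2z-1,\qquad 7p=7z^3+z^2+9z+3 .$$

The real zero is about $-0.319$, and the other two have modulus about $1.16$.

**Independent frequencies.** Let the $r$ eigenvalues be independent and uniform on the circle, and let $n=r+1$. By Theorem 4.3, the model is stable with probability exactly $r!/(r+2)^r$.

**Band-limited signals.** Suppose $\Sigma$ lies in a half circle and avoids the DFT nodes. Then $b\ge s-2-N/2$ in Theorem 4.4, so $u\ge(6s-5n-5)/4$ for $n>s$. The model is unstable at every such order with $s<n<6s/5-1$.

## 6. Conclusions and Future Work

Over-sampling removes the equivalence of μDMD and the DFT, but it can replace a bounded forecast by an exponentially growing one. For neutral spectra, we counted the unstable eigenvalues at the transition and found the growth rate for Haar-random dynamics. For spectra in the closed unit disc, we found the worst growth rate up to an additive $o(1)$.

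Under (K) there is a simple remedy. Keep the mean and, if $1$ is not a Koopman eigenvalue, append the constant observable. For $n\ge s$ the characteristic polynomial is then $q$. This model preserves constants, forecasts exactly, and has no spurious unstable eigenvalue.

Two questions remain open here. For spectra on the unit circle, the bounds in Theorem 4.6 differ by $(\log2)/\pi$. We have also not treated noise or rank truncation.

## Appendix A. The structure of the μDMD model

We use a classical observation from the theory of orthogonal polynomials. If $h=(z-\zeta)g\ne0$ is orthogonal to $g$, then

$$\|g\|^2=\|zg\|^2=\|h\|^2+|\zeta|^2\|g\|^2,\qquad\text{so}\quad|\zeta|<1. \tag{A.1}$$

**Proof of Lemma 4.1.** For a polynomial $g$ of degree at most $n$,

$$\mathbf Zg=\sum_ig(\lambda_i)\mathbf d_i,\qquad \mathbf Z_{\rm ms}\,g=\mathbf Z\Big(g-\frac{g(1)}ND\Big).$$

The polynomial in parentheses vanishes at $1$. By (K), $\mathbf Z_{\rm ms}g=0$ exactly when $g=\alpha D+h$, with $\alpha\in\mathbb C$ and $h$ a multiple of $a$. These two terms are orthogonal, because $\langle h,D\rangle=h(1)=0$.

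The kernel contains the monic polynomial $D$. So the least-squares problem for $\mathbf c$ is consistent, and $p$ is the monic degree-$n$ element of the kernel with least norm. For any monic element of degree $n$,

$$\|g\|^2\ge|\alpha|^2N+|1-\alpha|^2Q,$$

with equality when $h=(1-\alpha)q$. The minimum is at $\alpha=Q/(Q+N)$, which gives $p$. Then $p-D=N(q-D)/(N+Q)$ gives $\delta$.

Finally, $q$ is orthogonal to all multiples of $a$ of degree less than $n$. If $\zeta$ is a zero of $q/a$, apply (A.1) with $h=q$. ∎

**Proof of Lemma 4.2.** Let $p=(z-\zeta)g$. The $n$ coefficients of $g$ form the eigenvector of $\mathbf T$ for $\zeta$. The vector $\mathbf c$ is orthogonal to the null space of $\mathbf X_{\rm ms}$. So $\mathbf X_{\rm ms}g=0$ implies $p\perp g$, and then $|\zeta|<1$ by (A.1).

The forecasts satisfy $[\tilde{\mathbf z}_{j+k}-\boldsymbol\mu]_{k=1}^n=\mathbf X_{\rm ms}\mathbf T^j$, so their growth rate is at most $R$. Multiplying by $g$ gives $\zeta^j\mathbf X_{\rm ms}g$. Choosing $|\zeta|=R$ shows that the rate is at least $R$. ∎

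**A reformulation.** Put $F(w):=w^nq(1/w)$. If $\Sigma$ lies in the closed unit disc, then $F$ has no zeros in the open disc, $F(0)=1$, and $\|F\|^2=Q$. By Lemma 4.1, for $0<|w|<1$,

$$p(1/w)=0\iff f(w):=-\frac{N\,F(w)}{Q\,D(w)}=1. \tag{A.2}$$

The function $f$ is holomorphic and zero-free in the open disc, and $f(0)<0$.

## Appendix B. On the number of unstable eigenvalues

The tools in B.1 and B.2 are the classical Hermite–Biehler argument and the Schur–Cohn form; see [11].

### B.1. Proof of Theorem 4.3

Since $\sum_j\phi_j=n\pi$,

$$e^{-i\gamma}\frac{a(e^{it})}{D(e^{it})}=\frac{\prod_l\sin\frac{t-\theta_l}2}{\prod_j\sin\frac{t-\phi_j}2}.$$

The right side is real for real $t$. At $t=\phi_j$ it has a simple pole, whose residue $\beta_j$ has sign $(-1)^{(n-k_j)+(n-j)}=(-1)^{j+k_j}$. Also $e^{2i\gamma}=a(0)\ne1$, so $\sin\gamma\ne0$.

Consider $p_y:=e^{-i\gamma}a-yD$ for $y$ in the half-plane $(\operatorname{Im}y)\sin\gamma>0$. It has no zero on the unit circle, since $y$ is not real and $a,D$ have no common zero. It has degree $n$, since $e^{-i\gamma}$ lies in the opposite half-plane. So the number of its zeros outside the circle does not depend on $y$.

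The point $y=-(Q/N)e^{-i\gamma}$ lies in the half-plane, and there $p_y$ is a constant multiple of $p$. Hence this number is $u$.

Now let $y\to\infty$ along the imaginary axis within the half-plane. The zeros of $p_y$ are $e^{it_j}$, with $t_j=\phi_j+\beta_j/y+O(|y|^{-2})$. Such a zero is outside the circle when $\operatorname{Im}t_j<0$, that is, when $\beta_j\sin\gamma>0$. This proves the count.

If $u=0$, all the numbers $j+k_j$ have the same parity. Each of the $n-1$ intervals $(\phi_{j-1},\phi_j)$, $2\le j\le n$, then contains an odd number of the $n-1$ angles $\theta_2,\dots,\theta_n$. So each contains exactly one. Conversely, this interlacing gives $k_j=j$ and $\gamma=\frac12\sum_j(\theta_j-\phi_j)\in(-\pi,0)$, so $u=0$. ∎

### B.2. Proof of Theorem 4.4(1)

For $g$ of degree $k$, write $g^*(z)=z^k\overline{g(1/\bar z)}$. Let $q=ah$. Since $D^*=D$ and $a^*=\overline{a(0)}\,a$,

$$p-p^*=\frac N{N+Q}\,a\,\Pi,\qquad \Pi:=h-\overline{a(0)}\,h^* .$$

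By Lemma 4.1, $h$ has a zero in the open disc and $h^*$ has none. So $\Pi$ is a non-zero polynomial of degree at most $n-s$. At least $b-2(n-s)$ of the closed arcs therefore contain neither a DFT node nor a zero of $\Pi$.

Parametrize one such arc by an interval of $t$, and put $P(t)=e^{-int/2}p(e^{it})$. The function

$$\operatorname{Im}P=\frac{e^{-int/2}(p-p^*)(e^{it})}{2i}$$

has simple zeros at the two ends and no zero between them. Its derivative thus has opposite signs at the ends.

At both ends, $P$ is a positive multiple of the real function $e^{-int/2}D(e^{it})$, which does not vanish on the arc. Hence $\operatorname{Im}(P'\overline P)<0$ at one end. Each point of $\Sigma$ is an end of two arcs, so this inequality holds at no fewer than $b/2-(n-s)$ points of $\Sigma$.

Let $\zeta_1,\dots,\zeta_n$ be the zeros of $p$, and let $g_l(z)=\prod_{j<l}(z-\zeta_j)\prod_{j>l}(1-\bar\zeta_jz)$. Telescoping gives

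$$\mathcal K(z,z'):=\frac{p^*(z)\overline{p^*(z')}-p(z)\overline{p(z')}}{1-z\overline{z'}}=\sum_{l=1}^n(1-|\zeta_l|^2)\,g_l(z)\overline{g_l(z')}.$$

So the matrix $[\mathcal K(\sigma,\sigma')]_{\sigma,\sigma'\in\Sigma}$ has at most $u$ negative eigenvalues. It is diagonal, because $p=p^*$ on $\Sigma$. Its diagonal entries are $\mathcal K(e^{it},e^{it})=2\operatorname{Im}(P'\overline P)$, and the bound follows. ∎

### B.3. Proof of Theorem 4.4(2)

As a least-norm solution of the equations $q(\sigma)=0$, the polynomial $q$ has the form

$$q(z)=z^n-\sum_{\sigma\in\Sigma}b_\sigma\sum_{k=0}^{n-1}(\bar\sigma z)^k.$$

The matrix of the resulting equations for the $b_\sigma$ is $n\mathbf I+O(1)$. Hence $b_\sigma=\sigma^n/n+O(n^{-2})$, and so

$$Q=1+O(1/n),\qquad \lambda q'(\lambda)=\tfrac n2\lambda^n+O(1).$$

Within distance $1/n$ of $\lambda\neq1$ we have $q''=O(n^2)$, $D=O(1)$ and $D'=O(n)$. For $z=\lambda(1+x/n^2)$ with $x$ bounded, it follows that

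$$n\Big(q+\frac QND\Big)(z)=\tfrac12\lambda^nx+D(\lambda)+O(1/n).$$

Rouché's theorem gives a zero at $x=-2\lambda^{-n}D(\lambda)+O(1/n)=-2\overline{D(\lambda)}+O(1/n)$. This proves the expansion.

Stability therefore requires, for every $l$,

$$\operatorname{Re}D(e^{i\vartheta_l})=\frac12+\frac{\sin\big((n+\frac12)\vartheta_l\big)}{2\sin(\vartheta_l/2)}\ge-O(1/n).$$

The inequality $\sin x\ge-\sin(\vartheta_l/2)$ holds on a fraction $\frac12+\frac{\vartheta_l}{2\pi}$ of the circle. Weyl's equidistribution theorem on the $k$-torus gives the density bound. ∎

## Appendix C. Proof of Theorem 4.5

Almost surely, (K) and the hypotheses of Theorem 4.3 hold with $s=r+1$. Put $\chi(w)=\det(\mathbf I-w\mathbf V)$. Then

$$Q=\|(1-w)\chi\|^2,\qquad f(w)=-\frac NQ\,\frac{(1-w)^2\chi(w)}{1-w^N}.$$

We write $T:=\log\log r$ and $\ell:=e^{-T/4}$. The letter $C$ denotes absolute constants.

### C.1. Results used

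**(F1)** ([10]; [3, Proposition 3.1].) Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $|\alpha_k|^2\sim\mathrm{Beta}(1,k+1)$. Set $\Phi_0=\Phi_0^*=1$ and

$$\Phi_{k+1}=w\Phi_k-\bar\alpha_k\Phi_k^*,\qquad\Phi_{k+1}^*=\Phi_k^*-\alpha_kw\Phi_k .$$

Then $|\Phi_k|\le|\Phi_k^*|$ in the disc, with equality on the circle. If $\omega$ is independent and uniform on the circle, then $\Phi_{r-1}^*-\omega w\Phi_{r-1}$ has the law of $\chi$. We identify the two. Almost surely, $\Phi_k^*$ converges locally uniformly in the disc to

$$\Psi=e^G,\qquad G(w)=\sum_{k\ge1}\frac{\xi_k}{\sqrt k}w^k,$$

where the $\xi_k$ are independent standard complex Gaussians.

**(F2)** ([9], in the form [14, (1.25)]; [3, Corollaries 2.4 and 2.5].) As $\rho\uparrow1$, the measures

$$\sqrt{\log\tfrac1{1-\rho^2}}\;(1-\rho^2)\,|\Psi(\rho e^{it})|^2\,dt$$

converge weakly, in probability, to a measure that is almost surely finite, non-zero and non-atomic.

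**(F3)** ([7, Theorem 7]; [4].) The number of eigenvalues of $\mathbf V$ in an arc of length $x$ has the law of a sum of independent Bernoulli variables. Its variance is $\frac2{\pi^2}\sum_{k\ge1}\min(k,r)\sin^2(kx/2)/k^2$.

**(F4)** (Landau's theorem; see [5].) If $\varphi$ is holomorphic in the unit disc and omits $0$ and $1$, then $|\varphi'(0)|\le2|\varphi(0)|\,\big(\big|\log|\varphi(0)|\big|+5\big)$.

### C.2. Half of the eigenvalues are unstable

Theorem 4.3 gives

$$\mathbb E\Big(\frac un-\frac12\Big)^2\le\frac1{4n^2}\sum_{j,j'}\big|\mathbb E(-1)^{k_j-k_{j'}}\big| .$$

If $X$ is a sum of independent Bernoulli variables with means $\pi_l$, then $|\mathbb E(-1)^X|=\prod_l|1-2\pi_l|\le e^{-2\operatorname{Var}X}$.

The variance in (F3) is at least $\pi^{-2}\sum_{k\le r}(1-\cos kx)/k$. This tends to infinity uniformly on compact subsets of $(0,2\pi)$. Hence the right side above tends to zero.

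### C.3. The size of $Q$

We show that

$$\log(Q/N)=-T/2+O_P(1). \tag{C.1}$$

By Lemma 4.1, this gives $\delta\to1$. Estimates of this kind belong to the theory of critical chaos [13, 14], and the comparison of $\chi$ with $\Psi$ by conditioning follows [3, 14]. We include a proof for completeness.

Fix $w$ with $x:=|w|^2<1$. Since $\mathbb E|\alpha_k|^2=1/(k+2)$, the moments $A_k=\mathbb E|\Phi_k^*(w)|^2$ and $B_k=\mathbb E|\Phi_k(w)|^2$ satisfy

$$A_{k+1}=A_k+\frac{xB_k}{k+2},\qquad B_{k+1}=xB_k+\frac{A_k}{k+2}. \tag{C.2}$$

By induction,

$$A_k=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)x^j,\qquad B_k=\sum_{j=0}^k\frac{j+1}{k+1}x^j .$$

So the martingale $\Phi_k^*(w)$ converges to $\Psi(w)$ in $L^2$, with $A_\infty=1/(1-x)$. Moreover,

$$\mathbb E|\Psi(w)-\chi(w)|^2=A_\infty-A_{r-1}+xB_{r-1}\le\frac2{r(1-x)^2}. \tag{C.3}$$

Let $\mathcal F=\sigma(\alpha_0,\dots,\alpha_{r-2})$. The moments conditional on $\mathcal F$ also obey (C.2) for $k\ge r-1$. Their initial values are at most $|\Phi_{r-1}^*(w)|^2/B_{r-1}$ times $(A_{r-1},B_{r-1})$, and the recursion has non-negative coefficients. For $x=1-1/r$ we have $A_\infty=r$ and $B_{r-1}\ge r/(2e)$. Therefore

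$$\mathbb E\big[|\Psi(w)|^2\,\big|\,\mathcal F\big]\le2e\,|\Phi_{r-1}^*(w)|^2 .$$

Let $M$ and $S$ be the averages of $|(1-w)\Psi|^2$ and $|(1-w)\Phi_{r-1}^*|^2$ over the circle $|w|^2=1-1/r$. The last bound and Jensen's inequality give

$$\mathbb E[M\mid\mathcal F]\le2eS,\qquad \mathbb E[\sqrt M\mid\mathcal F]\ge\sqrt S .$$

By the Paley–Zygmund inequality, $\mathbb P(M\ge S/4\mid\mathcal F)\ge1/(8e)$. With $M_0=r/\sqrt{\log r}$ and any $y>0$, we obtain

$$\mathbb P(S>4yM_0)\le8e\,\mathbb P(M>yM_0),\qquad \mathbb P(S<M_0/y^2)\le\mathbb P(M<M_0/y)+2e/y .$$

By (F2), $\log(M/M_0)=O_P(1)$. Hence $\log(S/M_0)=O_P(1)$.

Let $S_1=\|(1-w)\Phi^*_{r-1}\|^2$. This polynomial has degree at most $r$, so $S\le S_1\le4S$ for $r\ge2$. Finally, $Q=2S_1\big(1-\operatorname{Re}(\omega\beta)\big)$ for some $\mathcal F$-measurable $\beta$ with $|\beta|\le1$. Since $\omega$ is uniform and independent, $\log(Q/S_1)=O_P(1)$. This proves (C.1).

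### C.4. Replacing $\chi$ by the Gaussian field

For $g$ holomorphic in the disc,

$$\sup_{|w|\le1-\varepsilon}|g|^2\le \frac C\varepsilon\oint_{|w|=1-\varepsilon/2}|g|^2 .$$

Take $\varepsilon=1/\log r$. Apply this to $\Psi-\chi$, using (C.3), and to $1/\Psi$, which has the law of $\Psi$. It follows that $\sup|\chi/\Psi-1|\le r^{-1/3}$ on $|w|\le1-1/\log r$, with high probability.

Combining this with (C.1) and Cauchy's estimate, we get, uniformly on $|w|\le1-2/\log r$,

$$\log|f(w)|=2\log\frac{|1-w|}\ell+\operatorname{Re}G(w)+O_P(1), \tag{C.4}$$

$$\frac{f'(w)}{f(w)}=G'(w)-\frac2{1-w}+o_P(1). \tag{C.5}$$

Fix $0<\eta<1/4$ for the rest of the proof.

### C.5. The upper bound on $R$

Let $\varepsilon=\ell e^{\eta T}$. For integers $0\le j\le\log_2(1/\varepsilon)$, put

$$x_j=1-2^j\varepsilon,\qquad I_j=\{w:\ |w|=1-\varepsilon,\ \ 2^j\varepsilon\le|1-w|\le2^{j+2}\varepsilon\}.$$

These $O(T)$ sets cover the circle $|w|=1-\varepsilon$. For $v$ within $\varepsilon/2$ of $I_j$,

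$$\mathbb E\Big|\frac{\Psi(x_j)}{\Psi(v)}\Big|^2=\exp\mathbb E|G(v)-G(x_j)|^2=\frac{|1-x_jv|^2}{(1-|v|^2)(1-x_j^2)}\le C2^j .$$

Such points $v$ fill an area of at most $C2^j\varepsilon^2$. The sub-mean-value inequality on discs of radius $\varepsilon/2$ gives $\mathbb E\sup_{I_j}|\Psi(x_j)/\Psi|^2\le C4^j$. Also $\mathbb E|G(x_j)|^2\le T$.

By Markov's inequality, the Gaussian tail bound and a union bound, with high probability every $j$ satisfies

$$\sup_{I_j}|\Psi(x_j)/\Psi|\le2^jT,\qquad|G(x_j)|\le T^{2/3}.$$

On $I_j$, equation (C.4) then gives

$$\log|f|\ge j\log2+2\eta T-T^{2/3}-\log T-O_P(1).$$

So, with high probability, $|f|>1$ on the circle $|w|=1-\varepsilon$. Since $f$ is zero-free, $|f|>1$ inside it too. By (A.2),

$$R-1\le2(\log r)^{-1/4+\eta}\quad\text{with high probability}. \tag{C.6}$$

### C.6. The lower bound on $R$

We find a point where $f'/f$ is large while $\log|f|$ is comparatively small. Landau's theorem then forces $f$ to take the value $1$ nearby.

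Let $m=\lceil e^{\eta T}/\ell\rceil$ and $\rho=1-1/m$. Split $G=G_1+G_2$ into its independent parts with $k\le m$ and $k>m$. Consider the grid of $m$ points $\rho e^{2\pi ij/m}$.

Fix an integer $K$. For $1\le h\le K$, let $J_h$ be the set of grid points with argument in $[2h\ell,(2h+1)\ell]$. For large $r$, $\#J_h\ge e^{\eta T}/7$.

**Step 1: the high frequencies supply a large derivative.** Let $Y$ be the vector of values of $wG_2'(w)/m$ on the grid. For $m<k\le2m$ we have $k\rho^{2k}\ge m/256$, and these $m$ frequencies form a discrete Fourier basis. So the covariance of $Y$ is at least $\mathbf I/256$.

Thus $16Y$ has the law of a standard complex Gaussian vector plus an independent vector. A disc of given radius has the most Gaussian mass when it is centered. Hence

$$\mathbb P\Big(\max_{J_h}|16Y|\le y\Big)\le(1-e^{-y^2})^{\#J_h}.$$

Take $y^2=\eta T/2$ and put $c_0=\sqrt{\eta/2}/16$. Let $v_h$ maximize $|G_2'|$ on $J_h$.

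On the grid, $\mathbb E|G_2|^2\le1/(m(1-\rho^2))\le1$. So $|G_2|$ exceeds $\sqrt T$ somewhere on the grid with probability at most $me^{-T}\to0$. With high probability, therefore,

$$|G_2'(v_h)|\ge c_0m\sqrt T,\qquad|G_2(v_h)|\le\sqrt T\qquad(1\le h\le K). \tag{C.7}$$

**Step 2: the low frequencies supply a small value.** Condition on $G_2$, on the event (C.7). The points $v_h$ are now fixed. Since $\mathbb E|G_1'(v_h)|^2\le m^2$, we have $\max_h|G_1'(v_h)|/m=O_P(1)$.

The covariance of $\operatorname{Re}G_1(v_h)$ and $\operatorname{Re}G_1(v_{h'})$ is

$$-\tfrac12\log|1-v_h\bar v_{h'}|+O(1)=\Big(\frac18+\frac\eta2\,\mathbf 1_{h=h'}\Big)T+O_K(1).$$

The limiting covariance is non-degenerate. So $(\operatorname{Re}G_1(v_h)/\sqrt T)_{h\le K}$ converges in total variation, uniformly in the choice of the points, to

$$\big(g_0/\sqrt8+\sqrt{\eta/2}\;g_h\big)_{h\le K},$$

where $g_0,\dots,g_K$ are independent standard real Gaussians. Define

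$$\varpi(g_0):=\inf_{|b|\le1}\mathbb P\Big(\big|g_0/\sqrt8+\sqrt{\eta/2}\,g_1+b\big|\le c_0/5\ \Big|\ g_0\Big)>0,\qquad \epsilon_K:=\mathbb E\big(1-\varpi(g_0)\big)^K .$$

By dominated convergence, $\epsilon_K\to0$ as $K\to\infty$. By (C.7), the shifts $\operatorname{Re}G_2(v_h)/\sqrt T$ lie in $[-1,1]$. So with probability at least $1-\epsilon_K-o(1)$, some $v=v_h$ satisfies $|\operatorname{Re}G(v)|\le c_0\sqrt T/5$.

**Step 3: Landau's theorem.** At this point, $|1-v|/\ell$ is bounded above and below in terms of $K$. Equations (C.4) and (C.5) give

$$\big|\log|f(v)|\big|\le\frac{c_0}5\sqrt T+O_P(1),\qquad\frac1m\Big|\frac{f'(v)}{f(v)}\Big|\ge c_0\sqrt T-O_P(1).$$

If $f$ omitted $1$ on the disc of radius $1/(2m)$ about $v$, then (F4) would give

$$\frac1m\Big|\frac{f'(v)}{f(v)}\Big|\le4\big|\log|f(v)|\big|+20 .$$

This contradicts the preceding bounds outside an event of probability $o(1)$. So, with probability at least $1-\epsilon_K-o(1)$, we have $f(w)=1$ for some $|w|\le1-1/(2m)$. Since $K$ is arbitrary, (A.2) gives

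$$R-1\ge\tfrac14(\log r)^{-1/4-\eta}\quad\text{with high probability}.$$

As $\eta$ is arbitrary, this and (C.6) complete the proof. ∎

## Appendix D. Proof of Theorem 4.6

### D.1. The upper bound

We may assume $n\ge s$ and $R\ge\log\log n$. Let $1/w$ be an eigenvalue of modulus $R$, and put $\rho=|w|=1/R$. All estimates below are uniform in the spectrum.

The function $\log F$ is a finite sum of terms $\log(1-\sigma w)$ with $|\sigma|\le1$. So it lies in $H^2$ and vanishes at $0$. With $\kappa(\zeta)=1/(1-w\bar\zeta)$, Cauchy's formula gives

$$W:=\log Q-\log F(w)=\oint\kappa\,\log\frac Q{|F|^2}.$$

By (A.2), $e^W=-N/D(w)$. Since $D(w)=1+w+O(\rho^2)$,

$$\operatorname{Re}W=\log N+O(\rho),\qquad|\operatorname{Im}W|\ge\pi-\rho-O(\rho^2). \tag{D.1}$$

On the unit circle, define

$$\nu:=\operatorname{Re}\kappa-\operatorname{sgn}(\operatorname{Im}W)\sqrt{R^2-1}\,\operatorname{Im}\kappa .$$

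Since $|\arg\kappa|\le\arcsin\rho$ and $\oint\kappa=1$, the function $\nu$ is a probability density. So is $|F|^2/Q$. Non-negativity of relative entropy gives

$$\sqrt{R^2-1}\,|\operatorname{Im}W|-\operatorname{Re}W=\oint\nu\log\frac{|F|^2}Q\le\oint\nu\log\nu. \tag{D.2}$$

For some $t_0$, we have $\nu(e^{it})=1+\cos(t-t_0)+O(\rho)$ uniformly in $t$. The right side of (D.2) therefore tends to

$$\frac1{2\pi}\int_0^{2\pi}(1+\cos t)\log(1+\cos t)\,dt=1-\log2 .$$

By (D.1), the left side is at least $\pi R-1-\log N-O(\rho)$. Hence $\pi R\le\log N+2-\log2+o(1)$, as required.

### D.2. The matching examples

We approximate $1-w$ times an atomic singular inner function. Functions of this form are the known extremals for the first coefficient of zero-free $H^2$ functions [1, 8].

Two cases are treated together. In the *disc case* put $L=\log(N/2)$, and in the *circle case* put $L=\log(N/4)$.

**Constructing the spectrum.** Let $\tau=1-n^{-1/3}$ and

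$$E(w)=\exp\Big(-\frac{L\tau w}{1-\tau w}\Big).$$

Let $E_n$ be its Taylor polynomial of order $\lfloor n/3\rfloor$. We have $|E|\le e^{L/2}$ for $|w|<1/\tau$, so the $k$-th Taylor coefficient has modulus at most $e^{L/2}\tau^k$. On the closed unit disc, $E_n-E$ and its derivative are therefore $O(\exp(-n^{2/3}/4))$.

On the same disc, $|E|\ge\exp(-Ln^{1/3})$ and $|E'/E|\le Ln^{2/3}$. So for large $n$, the real polynomial $E_n$ has no zero there, and

$$E_n/E=1+O(1/n),\qquad E_n'/E_n=O(n^{2/3}\log n).$$

It follows that $B(w):=w^{n-1}E_n(1/w)/E_n(w)$ is a Blaschke product of degree $n-1$. It satisfies $B(1)=1$ and $|B(w)|\le|w|^{n/2}$ in the disc. On the circle, its argument increases at the rate $n-1-2\operatorname{Re}(wE_n'/E_n)=(1+o(1))n$.

In the circle case take $\epsilon=1$. In the disc case take $\epsilon\in(0,1/n)$ such that $-1/\epsilon$ is not a critical value of $B$. Put

$$F(w):=(1-w)\big(E_n(w)+\epsilon\,w^{n-1}E_n(1/w)\big)=(1-w)E_n(w)\big(1+\epsilon B(w)\big).$$

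This is a real polynomial of degree $n$ with $F(0)=1$. Its zeros are simple, and none lies in the open disc.

Take as Koopman eigenvalues the reciprocals of its $n-1$ zeros other than $1$. They are closed under conjugation, so a real linear system realizes (K). Here $s=n$, and $F$ is the polynomial in (A.2). In the circle case the eigenvalues are the solutions of $B=-1$. They lie on the unit circle with gaps $(1+o(1))2\pi/n$.

**Computing $Q$.** For $|\zeta|=1$,

$$|E(\zeta)|^2=e^L\exp\Big(-L\frac{1-\tau^2}{|1-\tau\zeta|^2}\Big),\qquad|1-\tau\zeta|^2\ge\tau|1-\zeta|^2 .$$

Using $1-e^{-x}\le x$, we get

$$0\le2-e^{-L}\oint|(1-\zeta)E|^2\le L(1-\tau^2)/\tau=O(n^{-1/4}).$$

The polynomials $(1-w)E_n(w)$ and $(1-w)w^{n-1}E_n(1/w)$ have equal norms and, for large $n$, share no monomial. In both cases, therefore,

$$Q=(1+\epsilon^2)\|(1-w)E_n\|^2=N\big(1+O(n^{-1/4})\big).$$

**Locating the eigenvalue.** Change variables to $v=\tau w/(1-\tau w)$, and restrict to $|v|\le4/L$. There, $2\log(1-w)=-2v+O(L^{-2})$, and so

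$$-f(w)=\frac NQ\,\frac{(1-w)^2E_n(w)\big(1+\epsilon B(w)\big)}{1-w^N}=\exp\big(-(L+2)v+O(L^{-2})\big),$$

with a holomorphic error term. By Rouché's theorem, the exponent equals $-i\pi$ at a point

$$v=\frac{i\pi}{L+2}+O(L^{-3}).$$

At this point $f(w)=1$. By (A.2), μDMD has the eigenvalue

$$\frac1w=\tau\Big(1+\frac1v\Big)=1+\frac{L+2}{i\pi}+O(1/L),$$

whose modulus is $(L+2)/\pi+O(1/L)$. The choice $L=\log(N/2)$ matches the upper bound of D.1. The choice $L=\log(N/4)$ gives the stated example on the unit circle. ∎
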